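# Ignoring Has a Limit: The Breakdown Point of Slowly Annealed Reweighting-Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting-Minimization (RM) alternates between fitting a model and choosing regularized weights for the data. Vainsencher, Mannor and Xu (2017) suggested lowering its regularization parameter during the run, and left the general analysis open. We determine how many outliers slow annealing of this kind can withstand. Our losses are squares of convex $K$-Lipschitz residuals. We assume that at every model, a fraction $p$ of the data are inliers whose residuals are at least the distance to the true model, up to noise.

For $K\ge2$ we construct noiseless regression problems in which any outlier fraction between $3p/(4K-\sqrt3)$ and $1-p$ defeats every sufficiently slow schedule. Conversely, below the fraction $3p/(4K+8)$, slow annealing recovers the true model up to a multiple of the noise level, in any dimension. For fixed $p<1$ and large $K$, its breakdown point is therefore $(3/4+o(1))\,p/K$. The number of iterations is logarithmic in the magnitude of the outliers, and we show that this is necessary for non-increasing schedules fixed in advance.

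## 1. Introduction

We ask how many outliers a learner can survive when it discards data gradually. Objectives that give gross outliers zero weight are typically not convex, so the robustness of their global minimizer says little about the model that an algorithm returns. A common remedy is to start from the ordinary fit and slowly make the objective more selective.

Vainsencher, Mannor and Xu (2017), henceforth VMX, propose this remedy for their RM algorithm. RM has one parameter, $\beta$, which penalizes non-uniform weights. VMX prove linear convergence inside a *scope*: a set of models preserved by the iteration, together with the data that those models give weight to. Their theorem needs a large $\beta$, whereas rejecting outliers needs a small one. In their Section 3.2 they resolve this tension on one example by decreasing $\beta$, and leave general algorithms of this type to future work. We call the procedure *annealed RM*.

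We study it for squared convex residuals, a class that includes least squares regression. Three parameters matter: the outlier fraction $\varepsilon$, a bound $K$ on the leverage of a point, and the fraction $p$ of the data that testifies against any wrong model. The global minimizer of the RM objective tolerates every $\varepsilon<p$, whatever $K$ is. Our results show how much of this robustness annealing retains.

**An extremal example:** For $K\ge2$ and $3p/(4K-\sqrt3)<\varepsilon\le1-p$, there is a noiseless regression problem on the line in which every sufficiently slow schedule stays far from the true model. If $\beta$ tends to zero, RM fits the outliers exactly and ignores every informative inlier. Least absolute deviations regression recovers the true model on the same design, up to an outlier fraction larger by a factor of order $\log K$.

**A matching guarantee:** For $\varepsilon<3p/(4K+8)$, every sufficiently slow schedule keeps the error below $4\sqrt\beta$ until $\sqrt\beta$ reaches a multiple of the noise level. This holds in any dimension, with one iteration for each value of $\beta$. It does not follow from a contraction argument, since contraction can fail once $\varepsilon>p/(2K^2)$.

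**Iteration complexity:** Suppose that the losses of the true model are at most $B$. With the other parameters fixed, our guarantee takes $O(\log B)$ iterations. Already for location estimation, a non-increasing schedule fixed in advance needs $\Omega(\log B)$ iterations. Even a schedule chosen with full knowledge of the data needs $\Omega(\log B/\log\log B)$.

Section 2 specifies the problems and the algorithm. Section 3 gives the results on breakdown, and Section 4 those on the number of iterations. Section 5 reviews earlier work and Section 6 concludes. The proofs are in the appendices.

### Technical prelude

For a vector $f\in\mathbb R^n$ indexed by the data, we write $\mathbb Ef=n^{-1}\sum_if_i$ and $\mathbb E[f;J]=n^{-1}\sum_{i\in J}f_i$. Products, powers, inequalities and the positive part $[\cdot]_+$ act elementwise. Weight vectors belong to $\triangle=\{w\ge0:\mathbb Ew=1\}$. Throughout,
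$$c_0=\max_{t\ge0}t(1-t^2)=\frac{2}{3\sqrt3}.$$

## 2. Formulation

The models form a convex subset $\mathcal M$ of a normed space. Point $i$ has a residual $r_i(m)\ge0$ and a loss $\ell_i^m=r_i(m)^2$.

**Definition 1** *Let $K\ge1$, $p\in(0,1]$ and $\varepsilon,\nu\ge0$. The data form a $(K,p,\varepsilon,\nu)$-problem with true model $m^*\in\mathcal M$ if:*

- *(A1) Every $r_i$ is convex and $K$-Lipschitz.*
- *(A2) A set of at least $(1-\varepsilon)n$ points, the inliers, has $r_i(m^*)\le\nu$.*
- *(A3) For every $m\in\mathcal M$, at least $pn$ inliers have $r_i(m)\ge\|m-m^*\|-\nu$.*

The main example is regression, where $r_i(m)=|\langle x_i,m\rangle-y_i|$. Here (A1) holds if $\|x_i\|\le K$. Condition (A3) follows from a small-ball condition: for every unit vector $u$, at least $pn$ inliers have $|\langle x_i,u\rangle|\ge1$. The outliers may have arbitrary labels and arbitrary covariates of norm at most $K$. Location estimation is the case $r_i(m)=\|m-x_i\|$, with $K=1$ and $p=1-\varepsilon$.

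For $\beta>0$, the objective of VMX is
$$\mathcal L_\beta(m)=\min_{w\in\triangle}\ \mathbb E[w\ell^m]+\beta\,\mathbb E(w-1)^2.\tag{1}$$
By their Proposition 1, the minimizing weights are
$$w=\frac{W}{2\beta},\qquad W=[\tau-\ell^m]_+,\qquad\text{where }\tau\text{ solves }\ \mathbb E[\tau-\ell^m]_+=2\beta.\tag{2}$$
We call $\tau=\tau(m,\beta)$ the *window*. A point is ignored exactly when its loss is at least $\tau$. We use four elementary properties.

**Proposition 2** *With $W$ and $\tau$ as in Eq. (2):*

- *(P1) Bounded pull: $W_ir_i(m)\le c_0\tau^{3/2}$ for all $i$.*
- *(P2) Window size: $2\beta\le\tau\le2(\beta+\mathcal L_\beta(m))$.*
- *(P3) Scaling: if $\lambda\ge0$, $\ell^{m'}\ge\lambda\ell^m$ and $\beta'\ge\lambda\beta$, then $\tau(m',\beta')\ge\lambda\tau(m,\beta)$.*
- *(P4) Variational form: for every $\sigma>0$,*
$$\Lambda(m,\beta,\sigma):=4\beta\big(\sigma-\beta-\mathcal L_\beta(m)\big)=\max_{V\ge0,\ \mathbb EV=2\beta}\mathbb E\big[2V(\sigma-\ell^m)-V^2\big],$$
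*and the maximum is attained at $V=W$.*

Our benchmark is the global minimizer, whose robustness does not depend on $K$.

**Proposition 3** *In a $(K,p,\varepsilon,\nu)$-problem with $\varepsilon<p$ and $\beta>\nu^2/(p-\varepsilon)$, every minimizer of $\mathcal L_\beta$ is within $4\sqrt\beta$ of $m^*$.*

### 2.1. Implementation

**Algorithm 1** Annealed RM.

1. Let $m^0$ minimize the unweighted loss, and put $\bar\ell=\mathbb E\ell^{m^0}$.
2. For $s=1,2,\dots$:
   - *R step:* compute $w^s$ by Eq. (2) from $m^{s-1}$ and $\beta_s$.
   - *M step:* choose $m^s\in\arg\min_{m\in\mathcal M}\mathbb E[w^s\ell^m]$.

We assume that these minima are attained, and that the M step keeps the current model if it is a minimizer. The initialization is the one that VMX suggest.

**Definition 4** *For $\delta\in(0,1)$, a schedule $(\beta_s)$ is* $\delta$-slow *if $\beta_1\ge\bar\ell/\delta$ and $(1-\delta)\beta_s\le\beta_{s+1}\le\beta_s$ for all $s$.*

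The schedule may depend on the data. It may also repeat values, so the definition allows an inner loop of any length at each $\beta$.

## 3. Breakdown point

Our main result is that a small fraction of outliers can capture slow annealing, even when the inliers are noiseless.

**Theorem 5** *Let $K\ge2$ and*
$$\varepsilon_+:=\frac{3p}{4K-\sqrt3}<\varepsilon\le1-p,\qquad \delta\le\min\Big\{\frac\varepsilon3,\ \frac{1-\varepsilon_+/\varepsilon}{4}\Big\}.$$
*For all sufficiently large $n$ and every $Z>0$, there is a $(K,p,\varepsilon,0)$-problem of regression on $\mathcal M=\mathbb R$ such that every $\delta$-slow schedule gives*
$$|m^s-m^*|\ge Z/2\qquad\text{for all }s.$$
*If moreover $\beta_s\to0$, then $m^s$ converges to a model that fits all outliers exactly, and every inlier with a non-zero covariate is eventually ignored.*

The example uses one dimension and identical outliers. One might expect more damage from outliers at many scales, or from high-dimensional data whose inliers can be removed one direction at a time. To leading order in $K$, neither helps the adversary.

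**Theorem 6** *Let $\eta\in(0,1)$, and consider any $(K,p,\varepsilon,\nu)$-problem and any $\delta$-slow schedule with*
$$\varepsilon\le(1-\eta)\frac{3p}{4K+8},\qquad\delta\le\frac{\eta^2p}{600K}.$$
*At every iteration $s\ge1$ with $\beta_s\ge\beta_{\min}:=(18\nu/(\eta p))^2$,*
$$\|m^s-m^*\|\le4\sqrt{\beta_s},$$
*and $w^s_i=0$ for every point with $r_i(m^*)>7K\sqrt{\beta_s}$.*

If $\nu>0$, stopping at $\beta_{\min}$ gives error at most $72\nu/(\eta p)$. If $\nu=0$, geometric cooling gives linear convergence to $m^*$.

Call $\varepsilon$ *tolerable* for $(K,p)$ if there are $\delta>0$ and $C<\infty$ with the following property. On every $(K,p,\varepsilon,\nu)$-problem, every $\delta$-slow schedule has $\|m^s-m^*\|\le C\sqrt{\beta_s}$ whenever $\beta_s\ge C\nu^2$. The *breakdown point* $\varepsilon^*(K,p)$ of slow annealing is the supremum of the tolerable fractions. The two theorems give the following.

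**Corollary 7** *If $K\ge2$ and $p+\varepsilon_+<1$, then*
$$\frac{3p}{4K+8}\le\varepsilon^*(K,p)\le\frac{3p}{4K-\sqrt3}.$$
*In particular, $K\varepsilon^*(K,p)\to3p/4$ as $K\to\infty$, for each $p\in(0,1)$.*

Faster schedules, or other weight regularizers, have little room to do better. Call a reweighting *monotone* if $\ell_i\le\ell_j$ implies $w_i\ge w_j$. The R step is monotone for every $\beta$.

**Proposition 8** *Let $p/K<\varepsilon\le1-p$ and $Z>0$. There is a $(K,p,\varepsilon,0)$-problem on which Algorithm 1, with its R steps replaced by arbitrary monotone reweightings, has $|m^s-m^*|\ge Z/2$ for all $s$.*

### 3.1. The extremal design

In regression on the line, point $i$ pulls on the model with force $W_ir_i|x_i|$. By (P1), outliers with covariate $K$ can resist a total force of $c_0\varepsilon K\tau^{3/2}$. When the model is at distance $D$ from $m^*$, a noiseless inlier with covariate $x$ exerts the force
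$$\tau^{3/2}\,tx^2[1-t^2x^2]_+,\qquad t=D/\sqrt\tau.$$
If all informative inliers have $x=1$, their total force peaks at $c_0p\tau^{3/2}$ as the window shrinks. This corresponds to the threshold $p/K$.

The example lowers this peak by making some inliers *more* informative. Points with large covariates leave the window early, before the others reach their greatest pull. The following law keeps the normalized total force constant during this process.

**Lemma 9** *Let $\pi$ be the probability law with an atom of mass $3/4$ at $x=1$ and density $\sqrt3/(4x^2)$ on $x>\sqrt3$. For every $t>0$,*
$$\int tx^2[1-t^2x^2]_+\,d\pi(x)\le\tfrac34c_0,$$
*with equality for all $t\le1/\sqrt3$.*

Theorem 5 uses $\pi$ conditioned on $x\le K$. On these data, least absolute deviations regression returns $m^*$ whenever $\varepsilon K<\mathbb E[x;\text{inliers}]$. As $n\to\infty$, that condition becomes
$$\varepsilon<\varepsilon_+\Big(1+\frac{\ln(K/\sqrt3)}{\sqrt3}\Big).$$
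Thus, on a fixed design, slow annealing can be less robust than a convex estimator by an unbounded factor.

### 3.2. Why scopes do not suffice

The convergence theorem of VMX works by showing that the iteration map $T_\beta$ is a contraction on a scope. Contraction is lost long before annealing breaks down.

**Example 1** *Consider regression on the line. Put a fraction $p$ of the data at $(1,0)$, a fraction $\varepsilon/2$ at each of $(K,y)$ and $(K,-y)$, where $y>0$, and the rest at $(0,0)$.*

By symmetry, every iterate equals $m^*=0$. If $\tau=\tau(0,\beta)>y^2$, then all weights are positive for $m$ near $0$. The numerator of $T_\beta(m)=\sum_iW_ix_iy_i/\sum_iW_ix_i^2$ is then $2n\varepsilon K^2y^2m$, so
$$T_\beta'(0)=\frac{2\varepsilon K^2y^2}{p\tau+\varepsilon K^2(\tau-y^2)}\ \longrightarrow\ \frac{2\varepsilon K^2}{p}\qquad\text{as }\tau\downarrow y^2.$$
For $\varepsilon>p/(2K^2)$, there is therefore an interval of values of $\beta$ on which $T_\beta$ contracts no neighborhood of the current model.

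The proof of Theorem 6 tracks the value of the objective instead. When $\beta$ is multiplied by $\theta<1$, we compare the M step with the model $m^*+\sqrt\theta(m-m^*)$. This comparison multiplies the loss of every noiseless inlier by at most $\theta$, so only outliers and noise incur a cost. The cost of an outlier grows geometrically until it can no longer remain in the window, and hence its total over all scales is bounded. Below the threshold, the sum of these costs is too small to remove the inliers.

## 4. Iteration complexity

Let $B=\max_i\ell_i^{m^*}$, so that $\bar\ell\le B$, and let $\nu>0$. The schedule $\beta_s=\max\{\beta_{\min},(1-\delta)^{s-1}B/\delta\}$ is $\delta$-slow. For fixed $K,p,\eta,\nu$, it attains the final error of Theorem 6 in $O(\log B)$ iterations. The local rate of VMX does not involve the outliers excluded by the scope. Starting from the unweighted fit, however, their magnitude cannot be ignored.

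**Theorem 10** *Fix a rational $\varepsilon\in(0,1/2)$ and $R>\Delta>0$. Consider location estimation on samples in $[0,R]$ that have at least a fraction $1-\varepsilon$ of their points at $m^*=0$, so that $B\le R^2$.*

*(a) If a non-increasing schedule, fixed in advance, gives $m^T\le\Delta$ on all such samples, then*
$$T\ge\frac{\log(\varepsilon R/(4\Delta))}{\log(8\varepsilon^{-3/2})}.$$

*(b) For every $T$ there is such a sample on which every sequence of monotone reweightings, started at the sample mean, gives*
$$m^s\ge R\Big(\frac{\varepsilon}{T+1}\Big)^{s+1}\qquad\text{for all }s\le T.$$

For fixed $\varepsilon$ and $\Delta$, part (b) shows that guaranteeing error $\Delta$ takes at least $(1-o(1))\log R/\log\log R$ iterations, however $\beta_s$ is chosen.

## 5. Related work

Regularized weighting is due to Vainsencher et al. (2013), who proved a positive breakdown point in a setting that includes location estimation. Proposition 3 is a simple statement of the same kind. The closest work to ours is VMX, from which we take the algorithm, Eq. (2), and the proposal to decrease $\beta$.

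Annealing a robust objective is the graduated non-convexity method of Blake and Zisserman (1987). Black and Rangarajan (1996) related robust losses to penalized weights. Frühwirth and Waltenberger (2010) study annealed redescending M-estimators, Suzumura et al. (2015) trace paths of local solutions for robust support vector machines, and Yang et al. (2020) apply the method to spatial perception. These works develop algorithms and evaluate them empirically. We know of no earlier matching bounds, including the leading constant, on the breakdown point of annealed RM under adversarial leverage points.

Global guarantees are known for reweighted least squares with weights inversely proportional to the residuals. Daubechies et al. (2010) treat sparse recovery. Mukhoty et al. (2019) treat regression, and tolerate a constant fraction of corrupted responses for Gaussian covariates. Those weights approximate a convex $\ell_1$ objective and never vanish. The weights of RM do vanish, so inliers can be lost altogether, and our adversary also controls the covariates of the outliers.

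That leverage points can defeat residual-based methods is classical (Rousseeuw and Leroy, 1987), as is the link between leverage and the breakdown of $\ell_1$ regression (Ellis and Morgenthaler, 1992). Proposition 8 records this familiar obstruction in our notation. Theorem 5 exhibits a different one, which operates where $\ell_1$ regression succeeds. Assumption (A3) is an empirical version of the small-ball condition of Mendelson (2014).

## 6. Conclusion

For squared convex residuals satisfying (A1)–(A3), slow annealing turns the local analysis of RM into a global error guarantee. For fixed $p<1$ and large leverage $K$, it works up to the outlier fraction $(3/4+o(1))p/K$ and no further, although the global minimizer tolerates every fraction below $p$.

Our bounds leave a gap for small $K$. We also have not determined whether schedules that are not slow can improve the constant $3/4$. By Proposition 8, they cannot raise it above $1$.

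## Appendix A. Proofs of Propositions 2 and 3

**Proof of Proposition 2** Property (P1) is the definition of $c_0$, applied to $t=r_i(m)/\sqrt\tau$.

For (P2), non-negativity of the losses gives $2\beta=\mathbb EW\le\tau$. On the support of $w$ we have $\tau=\ell^m+2\beta w$. Averaging with weights $w$ gives $\tau=\mathbb E[w\ell^m]+2\beta\mathbb Ew^2$. This is at most twice
$$\beta+\mathcal L_\beta(m)=\mathbb E[w\ell^m]+\beta\mathbb Ew^2.\tag{3}$$

Property (P3) follows from $\mathbb E[\lambda\tau-\ell^{m'}]_+\le\lambda\mathbb E[\tau-\ell^m]_+=2\lambda\beta\le2\beta'$. Property (P4) is Eq. (1) after the substitution $V=2\beta w$. ∎

**Proof of Proposition 3** Replace $\varepsilon$ by the actual outlier fraction. Then $\varepsilon<p\le1-\varepsilon$, so $\varepsilon<1/2$. Let $m$ be a minimizer. Comparing with $m^*$ and uniform weights on the inliers gives
$$\beta+\mathcal L_\beta(m)\le\nu^2+\frac{\beta}{1-\varepsilon}\le3\beta.$$
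Suppose that all points supplied by (A3) have weight zero at $m$. Then $p<1$ and $\mathbb Ew^2\ge1/(1-p)\ge1/(1-\varepsilon)+(p-\varepsilon)$. By Eq. (3), this contradicts $\beta(p-\varepsilon)>\nu^2$.

One of those points therefore has loss below $\tau$, and $\tau\le6\beta$ by (P2). Hence $\|m-m^*\|\le\nu+\sqrt{6\beta}\le4\sqrt\beta$. ∎

## Appendix B. Proofs for the examples

**Proof of Lemma 9** If $t>1/\sqrt3$, only the atom contributes, and it contributes at most $\frac34c_0$. If $t\le1/\sqrt3$, the integral equals
$$\frac34(t-t^3)+\frac{\sqrt3}{4}\int_{\sqrt3t}^{1}(1-u^2)\,du=\frac34(t-t^3)+\frac{\sqrt3}{4}\Big(\frac23-\sqrt3t+\sqrt3t^3\Big)=\frac{\sqrt3}{6}=\frac34c_0.\qquad∎$$

**Proof of Theorem 5**

*Step 1: the data.* Let $m^*=Z$. Take $\lfloor\varepsilon n\rfloor$ outliers at $(K,0)$, and write $\varepsilon_n$ for their fraction. Take $\lceil pn\rceil$ inliers $(x_i,Zx_i)$ whose covariates are equally spaced quantiles of $\pi$ conditioned on $x\le K$. Put the remaining inliers at $(0,0)$. This is a $(K,p,\varepsilon,0)$-problem.

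We have $\pi([1,K])=1-\sqrt3/(4K)$, so $p/\pi([1,K])=4K\varepsilon_+/3$. Also, $\int_{[1,K]}x^2d\pi=\sqrt3K/4$. Write $\mathbb E_{\rm in}f=\mathbb E[f;\text{inliers}]$. As $n\to\infty$,
$$\mathbb E_{\rm in}x^2\to\frac{\varepsilon_+K^2}{\sqrt3},\qquad\limsup_{n}\ \sup_{t>0}\ \mathbb E_{\rm in}\big[tx^2[1-t^2x^2]_+\big]\le c_0\varepsilon_+K.$$
The second statement follows from Lemma 9, since the integrands vanish on the data for $t\ge1$ and are equicontinuous on $[1,K]$ for $t\le1$.

Set $\gamma=(1+\varepsilon_+/\varepsilon)/2<1$, so that $\delta\le(1-\gamma)/2$. For all large $n$, independently of $Z$,
$$\varepsilon_n\ge\frac\varepsilon2,\qquad\mathbb E_{\rm in}x^2\le\frac23\varepsilon_nK^2,\qquad\sup_{t>0}\mathbb E_{\rm in}\big[tx^2[1-t^2x^2]_+\big]\le\gamma c_0\varepsilon_nK.\tag{4}$$

*Step 2: an invariant.* Let $\tau_s=\tau(m^{s-1},\beta_s)$. We prove by induction that
$$0\le m^{s-1}\le Z/2\qquad\text{and}\qquad(Km^{s-1})^2\le\tau_s/3.\tag{5}$$
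The initial model is $m^0=Z\,\mathbb E_{\rm in}x^2/(\mathbb E_{\rm in}x^2+\varepsilon_nK^2)$, which lies in $[0,Z/2]$. By (P2), $\varepsilon_n(Km^0)^2\le\bar\ell\le\delta\beta_1\le\delta\tau_1/2$. Since $\delta\le\varepsilon/3\le2\varepsilon_n/3$, Eq. (5) holds for $s=1$.

Assume Eq. (5) at $s$. Write $m=m^{s-1}$, $\tau=\tau_s$, $r=Km$ and $D=Z-m$, and let $m',r',D'$ be the corresponding quantities for $m^s$. Define
$$P=\mathbb E_{\rm in}[Wx^2],\qquad Q=\varepsilon_nK^2(\tau-r^2),\qquad\omega=\frac{Q}{P+Q}.$$
By Eqs. (4) and (5), $Q\ge\frac23\varepsilon_nK^2\tau\ge P$. Thus $\omega\ge1/2$, and the M step gives $m'=(1-\omega)Z\in[0,Z/2]$.

Apply the last part of Eq. (4) with $t=D/\sqrt\tau$. It gives $DP\le\gamma c_0\varepsilon_nK\tau^{3/2}$, and so
$$\tilde r:=\frac{KDP}{Q}\le\frac32\gamma c_0\sqrt\tau=\gamma\sqrt{\tau/3}.$$
From $m'=(1-\omega)(m+D)$ and $D'=\omega Z$ we obtain
$$r'=(1-\omega)r+\omega\tilde r\le\frac{1+\gamma}{2}\sqrt{\tau/3},\qquad\frac{r'}{D'}=\frac{\tilde r}{D}.$$

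Put $\lambda=3r'^2/\tau$. Then
$$\lambda\le\Big(\frac{1+\gamma}2\Big)^2\le1-\delta,\qquad\lambda r^2\le r'^2,\qquad\lambda D^2=\frac{3\tilde r^2}{\tau}D'^2\le D'^2.$$
The first inequality gives $\beta_{s+1}\ge\lambda\beta_s$. The other two give $\ell^{m'}\ge\lambda\ell^m$ on the outliers and the inliers respectively. By (P3), $\tau_{s+1}\ge\lambda\tau=3r'^2$, which completes the induction.

*Step 3: the limit.* Eq. (5) gives $|m^s-m^*|\ge Z/2$ for all $s$. It also gives $2\beta_s=\mathbb EW\ge\frac23\varepsilon_n\tau_s$. If $\beta_s\to0$, then $\tau_s\to0$ and hence $m^s\to0$. Inliers with non-zero covariates always have loss at least $Z^2/4$, so they are eventually ignored. ∎

**Proof of Proposition 8** Use the same data, except that all $\lceil pn\rceil$ informative inliers have $x=1$. For large $n$, their fraction $p_n$ is at most $\varepsilon_nK$.

Suppose that they have a common weight $u$, and that the outliers have a common weight $v\ge u$ with $v>0$. The weighted fit $m'$ satisfies
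$$\frac{Km'}{Z-m'}=\frac{p_nu}{\varepsilon_nKv}\le1.$$
So $0\le m'\le Z/(K+1)$, and the loss of an outlier is at most that of an informative inlier. The next monotone reweighting again has $v\ge u$. If it has $v=0$, then $u=0$, and the M step keeps the current model. The claim follows by induction from the uniform weights. ∎

## Appendix C. Proof of Theorem 6

### C.1. The invariant

Let $H_i=r_i(m^*)$, and put
$$\alpha=\frac\eta6,\qquad h=\frac{(1+\alpha)(K+2)}{\sqrt3}.$$
Since $1\le h\le2.03K$, the assumption on $\delta$ implies
$$\delta\le\frac{\alpha^2}{8h}\qquad\text{and}\qquad\delta\le\frac{2\alpha p}{3}.\tag{6}$$
Define the non-decreasing function
$$G(\sigma)=1-\frac{2\alpha p}3-4c_0(1+\alpha)\,\mathbb E\min\Big\{\frac H{\sqrt\sigma},\,(1+\alpha)h\Big\}.$$
We call a pair $(m,\beta)$ *safe* if some $\sigma\ge\beta$, called a *witness*, satisfies
$$\Lambda(m,\beta,\sigma)\ge\sigma^2G(\sigma).$$

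**Lemma 11** *If $\sigma>0$ and $\sigma\ge\beta_{\min}$, then*
$$G(\sigma)\ge1-\frac{2p}3\qquad\text{and}\qquad c_0\,\mathbb E\min\{H/\sqrt\sigma,h\}\le\frac{(1-\alpha)p}{6}.$$

**Proof** We have $\nu/\sqrt\sigma\le\alpha p/3$ and $4c_0(1+\alpha)\le2$. The inliers therefore contribute at most $2\alpha p/3$ to $1-G(\sigma)$. The outliers contribute at most
$$4c_0(1+\alpha)^2h\varepsilon=\frac89(1+\alpha)^3(K+2)\varepsilon\le\frac{2p}3(1+\alpha)^3(1-6\alpha)\le\frac{2p}{3}(1-3\alpha),$$
where the last step uses $(1+\alpha)^3(1-3\alpha)\le1$. Adding the constant term gives $1-G(\sigma)\le\frac{2p}3(1-\alpha)$, which implies both claims. ∎

### C.2. One iteration

**Lemma 12** *Let $(m,\beta)$ be safe, with $\beta\ge\beta_{\min}$. Let $m'$ result from one RM iteration at $\beta$, started at $m$. Then $(m',\theta\beta)$ is safe for every $\theta\in[1-\delta,1]$.*

**Proof** Let $\sigma$ be a witness. Write $r,\ell$ for the residuals and losses at $m$, write $\ell'$ for the losses at $m'$, and take $W,\tau$ from Eq. (2). Since $\mathbb E[\theta W]=2\theta\beta$, property (P4) gives, for every $\sigma'>0$,
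$$\Lambda(m',\theta\beta,\sigma')\ge\mathbb E\big[2\theta W(\sigma'-\ell')-\theta^2W^2\big].\tag{7}$$
The M step does at least as well as the model $(1-\zeta)m+\zeta m^*$. By convexity of the residuals,
$$\mathbb E[W\ell']\le\mathbb E\big[W((1-\zeta)r+\zeta H)^2\big]\qquad\text{for all }\zeta\in[0,1].\tag{8}$$

*Case 1: $\sigma\le(1-\delta)\tau$.* We keep the witness $\sigma$. Use Eq. (7), Eq. (8) with $\zeta=0$, and the identity $W(\sigma-\ell)=W^2-(\tau-\sigma)W$. They give
$$\Lambda(m',\theta\beta,\sigma)-\Lambda(m,\beta,\sigma)\ge(1-\theta)\Big(2(\tau-\sigma)\mathbb EW-(1-\theta)\mathbb EW^2\Big).$$
The right side is non-negative, because $\tau-\sigma\ge\delta\tau$, $1-\theta\le\delta$ and $W\le\tau$.

*Preparation for the other cases.* From now on $\tau<\sigma/(1-\delta)$, and we show that $\theta\sigma$ is a witness. Divide the residuals, the norm and $\nu$ by $\sqrt\sigma$, and divide $\beta$ by $\sigma$. This leaves $K$ unchanged and lets us assume $\sigma=1$, with $\nu\le\alpha p/3$. By Eq. (7),
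$$\theta^{-2}\Lambda(m',\theta\beta,\theta)\ge\Lambda(m,\beta,1)-2\big(\theta^{-1}\mathbb E[W\ell']-\mathbb E[W\ell]\big).$$
It therefore suffices to prove
$$2\big(\theta^{-1}\mathbb E[W\ell']-\mathbb E[W\ell]\big)\le G(1)-G(\theta).\tag{9}$$

Let $Y=[\|m-m^*\|-\nu]_+^2$ and $\rho=\max\{1,\sqrt{3Y}\}$. If $W_i>0$, then $r_i<\sqrt\tau\le2/\sqrt3$, so (A1) gives
$$H_i\le\frac2{\sqrt3}+K(\sqrt Y+\nu)\le\rho h.\tag{10}$$

*Case 2: $Y\le1/3$.* Here $\rho=1$, so every point with positive weight has $H_i\le h$. Put $\xi=\theta^{-1/2}-1\le\delta$. Eq. (8) with $\zeta=1-\sqrt\theta$, followed by (P1), gives
$$\begin{aligned}\theta^{-1}\mathbb E[W\ell']-\mathbb E[W\ell]&\le2\xi\,\mathbb E[WrH]+\xi^2\,\mathbb E[WH^2]\\&\le\xi\big(2c_0\tau^{3/2}+\delta\tau h\big)\,\mathbb E[H;H\le h]\\&\le2c_0(1+\alpha)\,\xi\,\mathbb E[H;H\le h].\end{aligned}$$
The last step uses $\tau^{3/2}\le1+\alpha/2$ and $\delta\tau h\le c_0\alpha$. Both follow from Eq. (6) and $\tau<1/(1-\delta)$.

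For a point with $H_i\le h$, we have $H_i/\sqrt\theta=(1+\xi)H_i\le(1+\alpha)h$. Hence
$$G(1)-G(\theta)\ge4c_0(1+\alpha)\,\xi\,\mathbb E[H;H\le h],$$
which proves Eq. (9).

*Case 3: $Y>1/3$.* We show that the M step reduces the weighted loss $a=\mathbb E[W\ell]$ by a factor of at least $\theta$.

By (A3), there is a set $J$ of at least $pn$ points with $\ell_i\ge Y$. The summands of $\Lambda(m,\beta,1)$ in (P4) satisfy
$$2W_i(1-\ell_i)-W_i^2=W_i(2-\tau-\ell_i)\le1.$$
By Lemma 11,
$$\mathbb E[W(2-\tau-\ell);J]\ge G(1)-(1-p)\ge p/3.$$
On $J$ we have $2-\tau-\ell_i\le5/3-\tau$ and $\ell_i/Y\ge1$. It follows that $\tau<5/3$ and $p/3\le(5/3-\tau)a/Y$. The function $\tau^{3/2}(5/3-\tau)$ has maximum $2/3$, attained at $\tau=1$. Since $Y=\rho^2/3$, we conclude that
$$a\ge\frac p6\,\rho^2\tau^{3/2}.\tag{11}$$

By Eq. (10), every point with positive weight has $H_i\le\rho\min\{H_i,h\}$. Combining (P1), Lemma 11 and Eq. (11),
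$$b:=\mathbb E[WrH]\le c_0\tau^{3/2}\rho\,\mathbb E\min\{H,h\}\le(1-\alpha)a.$$
Also, $1/3\le\Lambda(m,\beta,1)\le2\mathbb EW\le2\tau$, so $\tau\ge1/6$. Therefore
$$g:=\mathbb E[WH^2]\le\tau\rho^2h\,\mathbb E\min\{H,h\}\le\frac{ha}{c_0\sqrt\tau}\le7ha.$$

Now take $\zeta=\alpha/(8h)$ in Eq. (8):
$$\mathbb E[W\ell']\le a-2\zeta(a-b)+\zeta^2(a+g)\le a\big(1-2\alpha\zeta+8h\zeta^2\big)=a\Big(1-\frac{\alpha^2}{8h}\Big)\le\theta a.$$
The left side of Eq. (9) is thus non-positive, and its right side is non-negative. ∎

### C.3. Completing the proof

Uniform weights give $\mathcal L_{\beta_1}(m^0)\le\bar\ell\le\delta\beta_1$. By Eq. (6),
$$\Lambda(m^0,\beta_1,2\beta_1)\ge(2\beta_1)^2(1-\delta)\ge(2\beta_1)^2G(2\beta_1).$$
So $(m^0,\beta_1)$ is safe. By Lemma 12 and induction, $(m^{s-1},\beta_s)$ is safe whenever $\beta_s\ge\beta_{\min}$. Taking $\theta=1$ shows that $(m^s,\beta_s)$ is safe as well.

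Consider any safe pair $(m,\beta)$ with $\beta\ge\beta_{\min}$ and witness $\sigma$. Lemma 11 gives
$$\sigma^2/3\le4\beta\big(\sigma-\beta-\mathcal L_\beta(m)\big).$$
Hence $\sigma\le12\beta$ and $\beta+\mathcal L_\beta(m)\le\sigma-\sigma^2/(12\beta)\le3\beta$. By (P2), $\tau\le6\beta$.

Maximizing each summand of (P4) separately gives
$$\mathbb E[\sigma-\ell^m]_+^2\ge\Lambda(m,\beta,\sigma)>(1-p)\sigma^2.$$
So fewer than $pn$ points have loss at least $\sigma$. By (A3),
$$\|m-m^*\|\le\nu+\sqrt{12\beta}\le4\sqrt\beta.$$
Applied to $(m^s,\beta_s)$, this is the error bound. Applied to $(m^{s-1},\beta_s)$, these estimates show that $w_i^s>0$ implies $H_i\le\sqrt{6\beta_s}+4K\sqrt{\beta_s}\le7K\sqrt{\beta_s}$. ∎

## Appendix D. Proof of Theorem 10

**Part (a).** Put $y_0=R$ and $y_s=\min\{R,\sqrt{\beta_s}\}$ for $s\ge1$. Fix $s\le T$ and write $y=y_s$. Place a fraction $\varepsilon/2$ of the data at $y$, a fraction $\varepsilon/2$ at some $z\in[0,y]$, and the rest at $0$.

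All iterates lie in $[0,y]$. During the first $s$ iterations $\beta\ge y^2$, so by Eq. (2) any two weights differ by at most $1/2$. All weights therefore lie in $[1/2,3/2]$. The iterate $m^s$ is a continuous function of $z$, so we can choose $z$ with $m^s=z$. The bounds on the weights give
$$\varepsilon y/4\le z\le3\varepsilon y/2\le3y/4.$$
Taking $s=T$ shows that $\varepsilon y_T/4\le\Delta$.

Now let $s<T$ satisfy $\varepsilon y_s/4>\Delta$, and suppose that $\beta_{s+1}\le\varepsilon^3y^2/64$. At the model $z$, a fraction $\varepsilon/2$ of the data has loss zero. For every $\beta\le\beta_{s+1}$, the window is then at most $4\beta/\varepsilon\le(\varepsilon y/4)^2$. All points not at $z$ are ignored, so $m^T=z>\Delta$, a contradiction.

Thus $y_{s+1}>\varepsilon^{3/2}y_s/8$ as long as $y_s>4\Delta/\varepsilon$. Since $y_0=R$ and $y_T\le4\Delta/\varepsilon$, the bound follows.

**Part (b).** Let $q=\varepsilon/(T+1)$. Place a fraction $q$ of the data at $z_j=Rq^j$ for each $j=0,\dots,T$, and the rest at $0$. Then $m^0\ge Rq$.

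Suppose that $m^{s-1}\ge z_s$ for some $1\le s\le T$, and let $u$ be the weight given to the points at $z_s$. Every point below $z_s$ has a larger loss, and hence weight at most $u$. The share of the total weight on $[z_s,R]$ is therefore at least
$$\max\{qu,\ 1-(1-q)u\}\ge q.$$
It follows that $m^s\ge qz_s=Rq^{s+1}$, which completes the induction. ∎

## References

M. J. Black and A. Rangarajan. On the unification of line processes, outlier rejection, and robust statistics with applications in early vision. *International Journal of Computer Vision*, 19(1), 1996.

A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.

I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk. Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63(1), 2010.

S. P. Ellis and S. Morgenthaler. Leverage and breakdown in $L_1$ regression. *Journal of the American Statistical Association*, 87, 1992.

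R. Frühwirth and W. Waltenberger. Redescending M-estimators and deterministic annealing, with applications to robust regression and tail index estimation. arXiv:1006.3707, 2010.

S. Mendelson. Learning without concentration. In *Conference on Learning Theory*, 2014.

B. Mukhoty, G. Gopakumar, P. Jain, and P. Kar. Globally-convergent iteratively reweighted least squares for robust regression problems. In *AISTATS*, 2019. arXiv:2006.14211.

P. J. Rousseeuw and A. M. Leroy. *Robust Regression and Outlier Detection*. Wiley, 1987.

S. Suzumura, K. Ogawa, M. Sugiyama, M. Karasuyama, and I. Takeuchi. Homotopy continuation approaches for robust SV classification and regression. arXiv:1507.03229, 2015.

D. Vainsencher, S. Mannor, and H. Xu. Learning multiple models via regularized weighting. In *Advances in Neural Information Processing Systems 26*, 2013.

D. Vainsencher, S. Mannor, and H. Xu. Ignoring is a bliss: Learning with large noise through reweighting-minimization. In *Conference on Learning Theory*, PMLR 65, 2017.

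H. Yang, P. Antonante, V. Tzoumas, and L. Carlone. Graduated non-convexity for robust spatial perception: From non-minimal solvers to global outlier rejection. *IEEE Robotics and Automation Letters*, 5(2), 2020. arXiv:1909.08605.
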